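\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\eps}{\epsilon}
\newcommand{\iso}{\mathsf{iso}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\store}{\mathsf{store}}
\newcommand{\ctrl}{\mathsf{ctrl}}
\newcommand{\name}{\mathsf{name}}
\newcommand{\view}{\mathsf{view}}
\newcommand{\resp}{\mathsf{resp}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}

\title{Black-Box Verification of Pure Differential Privacy for Deterministic
Interactive Systems: A Threshold at $\eps=\ln 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interactive system built from differentially private sanitization functions
should be private whichever functions are plugged into it. We ask when this can
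be verified. We consider finite-state systems that toss no coins of their own and
run one arbitrary $\eps$-differentially private function per query. Results may
be kept hidden, and hidden results may steer later calls and responses but not
the stored data. For every fixed $\eps\ge\ln 2$, deciding whether such a system
has $k\eps$-differential noninterference for all choices of the functions is
PSPACE-complete, and we give a sound and complete unwinding technique. For every
fixed $0<\eps<\ln 2$, the same problem is undecidable. The positive result rests
on an exact composition theorem: for $\eps\ge\ln 2$, the worst-case privacy loss
of a deterministic function of independent $\eps$-differentially private results
is $\eps$ times the largest dimension of a subcube on which that function takes
some value exactly once. For every $\eps>0$, the existence of a finite bound is
decidable, and so is the exact bound when the functions are told the system's
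hidden state. Allowing private coins, a second run of a function, or a hidden
choice of its data set makes the exact problem undecidable for every $\eps>0$.
\end{abstract}

\section{Introduction}

\paragraph{Differential Privacy.}
A sanitization function has $\eps$-differential privacy if adding or removing one
data point changes the probability of each result by a factor of at most
$e^\eps$~\cite{DMNS06}. Larger systems are assembled from such functions. A system
like \textsc{pinq}~\cite{McS09} stores data, accepts queries from an untrusted
examiner, and calls sanitization functions to answer them. The usual analysis
charges for every call that a data point can influence, as if every result were
published. If the system publishes only something computed from hidden results,
the total charge can be infinite while the true loss is $\eps$.

\paragraph{Formal Methods for Differential Privacy.}
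Tschantz, Kaynar, and Datta~\cite{TKD11} began the formal verification of such
systems. They defined \emph{differential noninterference}, gave a sound
\emph{unwinding} technique for it, and proved that a \textsc{pinq}-like automaton
$M(K)$ is private for every set $K$ of $\eps$-differentially private functions.
Their aim was to check that a system uses its functions correctly without looking
inside them. They left a decision procedure for their technique to future work.

For automata whose probabilities are all given, there is an obstacle to deciding
privacy itself. Chistikov et al.~\cite{CKMP22} showed that it is undecidable
whether the trace probabilities from one state of a labeled Markov chain are
within a constant factor of those from another. That result does not address the
question that the theorem about $M(K)$ raises. Given only the system, what is the
best bound that holds for \emph{all} sanitization functions? We call this
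\emph{black-box verification}.

\paragraph{Contributions.}
We answer the question for the finite-state systems defined in
Section~\ref{sec:model}. They run on input sequences of unbounded length and may
hide results. They are subject to three restrictions: they have no coins of their
own, they run each supplied function at most once, and hidden results affect the
data set passed to a function only through the choice of that function and the
published responses.

In Section~\ref{sec:compo} we prove an exact composition theorem that does not
depend on finite memory. Suppose that only a deterministic function $g$ of
independent $\eps$-differentially private results is released. If $\eps\ge\ln2$,
the best guarantee is exactly $\eps\cdot\iso(g)$. Here $\iso(g)$ is the largest
dimension of a subcube on which $g$ takes some value exactly once. The analogous
number $\iso(M)$ of a system $M$ gives its optimal bound for $\eps\ge\ln 2$, and
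gives it within a factor of $(\ln2)/\eps$ for smaller $\eps$. It is exact for all
$\eps$ if the functions may depend on the hidden state, as they do in ordinary
adaptive composition.

In Section~\ref{sec:unwinding} we turn this into an unwinding technique that is
complete in both of the exact cases. Section~\ref{sec:algo} contains our main
result (Theorems~\ref{thm:decide} and~\ref{thm:undecidable}):
\begin{quote}
Fix $\eps>0$. The problem of deciding whether a system of this class has
$k\eps$-differential noninterference for all $\eps$-differentially private
functions is PSPACE-complete if $\eps\ge\ln2$ and undecidable if $\eps<\ln2$.
\end{quote}
Whether \emph{some} finite bound holds is PSPACE-complete for every $\eps>0$. We
also show that each of the three restrictions is needed: relaxing any one of them
makes the exact problem undecidable for every $\eps>0$.

Section~\ref{sec:related} discusses related work and Section~\ref{sec:future}
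lists open questions.

\section{Background and Motivation}

\subsection{Differential Privacy}

A \emph{data set} is a finite multiset of data points. We write $\dist(B,B')$ for
the least number of insertions and deletions that turn $B$ into $B'$. Two
distributions $p$ and $p'$ on a countable set are \emph{$\eps$-close} if
$p(y)\le e^\eps p'(y)$ and $p'(y)\le e^\eps p(y)$ for all $y$.

\begin{definition}[Differential Privacy]
A function $\kappa$ from data sets to distributions has $\eps$-differential
privacy if $\kappa(B)$ and $\kappa(B')$ are $\eps$-close whenever
$\dist(B,B')=1$.
\end{definition}

It follows that $\kappa(B)$ and $\kappa(B')$ are always
$(\eps\cdot\dist(B,B'))$-close. We consider only this pure form of privacy.

\subsection{Motivating Example Systems}
\label{sec:examples}

The \emph{window system} is the running example of~\cite{TKD11}. It has $t\ge1$
slots of equal positive capacity. A data point enters the current slot unless
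that slot is full, in which case it is dropped. On a query, the system runs a
function on the union of the slots and publishes the result. It then moves
cyclically to the next slot and empties it. Tschantz et al.\ prove the bound
$2t\eps$.

The \emph{parity system} stores the set of distinct data points received. On the
query $\mathtt{add}$, it runs a function with results in $\{0,1\}$ on this set,
adds the result modulo $2$ to a hidden register, and responds with a blank. On
the first query $\mathtt{end}$, it publishes the register. All later responses
are blank.

The unwinding technique of~\cite{TKD11} proves no bound for the parity system.
Let every function return $1$ with probability $1/2$ on the empty set and with
probability $e^{-\eps}/2$ otherwise. Then one data point changes the distribution
of the next state by a factor $e^\eps$ at every $\mathtt{add}$, which exhausts any
budget. We will see that the optimal bound is nevertheless $\eps$ for all
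$\eps\ge\ln2$.

\section{Modeling Systems with Black-Box Functions}
\label{sec:model}

\subsection{Systems}

A \emph{system} $M$ has nonempty finite sets $D$ of data points, $Q$ of queries,
$R$ of responses, $Y$ of results, and $N$ of function names. Its states are pairs
$\langle u,c\rangle$ of a \emph{store} $u\in U$ and a \emph{control} $c\in C$,
where $U$ and $C$ are finite. It starts in $\langle u_0,c_0\rangle$. Its behavior
is specified by functions $\store$, $\ctrl$, $\name$, $\view$, and $\resp$, which
are given as tables.

An \emph{$\eps$-instantiation} $K$ assigns to every $j\ge1$ and $a\in N$ an
$\eps$-differentially private function $\kappa_{j,a}$ with results in $Y$. One may
think of the examiner as supplying the functions $\kappa_{j,a}$ along with the
$j$th query. The instantiated system $M(K)$ behaves as follows.
\begin{description}
\item[Data point.] On input $d$, it moves from $\langle u,c\rangle$ to
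$\langle\store(u,d),\ctrl(u,c,d)\rangle$.
\item[Query.] On its $j$th query $q$, it computes the name $a=\name(u,c,q)$ and
the data set $B=\view(u,q,a)$, and draws a fresh result $y$ from
$\kappa_{j,a}(B)$. It outputs $r=\resp(u,c,q,y)$ and moves to
$\langle\store(u,q,r),\ctrl(u,c,q,y)\rangle$.
\end{description}
The control sees data points and hidden results. The store sees only inputs and
published responses. A query that needs several calls is modeled by several
queries with blank responses. Since an instantiation may repeat a function, our
upper bounds also hold when the functions come from a fixed library.

We call $M$ \emph{transparent} if $c\mapsto\name(u,c,q)$ is injective for all $u$
and $q$. In a transparent system the function that is run may depend arbitrarily
on the control.

\subsection{Differential Noninterference}

Two finite input sequences are \emph{neighbors} if one is obtained from the other
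by inserting a data point. The system $M(K)$ has \emph{$\lambda$-differential
noninterference} if the distributions of its response sequences on any two
neighbors are $\lambda$-close. Because each query is answered at once, this is
the definition of~\cite{TKD11} applied to $M(K)$.

\begin{definition}[Black-Box Loss]
$\Lambda_\eps(M)$ is the least $\lambda\in[0,\infty]$ such that $M(K)$ has
$\lambda$-differential noninterference for every $\eps$-instantiation $K$, where
$\infty$ means that no finite $\lambda$ works. For a fixed real $\eps>0$, the
\emph{verification problem for $\eps$} asks, given $M$ and an integer $k\ge0$,
whether $\Lambda_\eps(M)\le k\eps$.
\end{definition}

\subsection{Example: Modeling the Two Systems}

Both systems of Section~\ref{sec:examples} have a single name. The window system
keeps its whole state in the store, so $|C|=1$ and it is transparent. The parity
system has $U=2^D$ and $C=\{0,1,\mathtt{done}\}$. It is not transparent, because
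the function that it runs does not depend on the register.

\section{Decomposing Verification}
\label{sec:compo}

\subsection{Exact Composition}

Let $V$ be a finite set of coordinates, one for each function, and let $Y$ be
countable. For $x,z\in Y^V$, the \emph{box} $[x,z]$ is the subcube
$\prod_v\{x_v,z_v\}$. A coordinate $v$ is \emph{free} if $x_v\ne z_v$.

\begin{definition}[Isolation]
A set $I\subseteq V$ is \emph{isolating} for $A\subseteq Y^V$ if some box whose
free coordinates are exactly $I$ contains exactly one point of $A$. For
non-negative integer weights $w_v$, let $\iso_w(A)$ be the largest weight
$w(I)=\sum_{v\in I}w_v$ of an isolating set, with $\iso_w(\emptyset)=0$. We omit
$w$ when all weights are $1$.
\end{definition}

Every subset of an isolating set is isolating: shrink the box around its one
point of $A$.

\begin{theorem}[Exact Composition]\label{thm:compo}
Let $\eps>0$ and $A\subseteq Y^V$. For each $v$, let $B_v$ and $B'_v$ be data sets
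at distance $w_v$. Let $L$ be the least $\lambda\ge0$ such that
\[ \Pr[(\kappa_v(B_v))_{v}\in A]\le e^\lambda\Pr[(\kappa_v(B'_v))_{v}\in A] \]
for all independently run $\eps$-differentially private functions $\kappa_v$.
Then
\[ \eps\cdot\iso_w(A)\;\le\;L\;\le\;\max(\eps,\ln2)\cdot\iso_w(A). \]
\end{theorem}

For a function $g$ on $Y^V$, let $\iso(g)$ be the maximum of $\iso(g^{-1}(o))$
over its values $o$. For $\eps\ge\ln2$, the theorem says that the best guarantee
for releasing $g((\kappa_v(B))_v)$ is exactly $\eps\cdot\iso(g)$. On $n$ bits,
$\iso(g)$ is $n$ for the identity and for conjunction, $(n+1)/2$ for majority
with $n$ odd, and $1$ for parity.

The upper bound comes from the fact that a set without large isolating sets is
dense in every box that it meets. The induction is the one used for the minimum
distance of Reed--Muller codes.

\begin{lemma}\label{lem:box}
Let $y$ be a random point of a box that meets $A$. Suppose that its coordinates
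are independent and that each free coordinate $v$ takes each of its two values
with probability at least $\theta_v$. Then some sub-box contains exactly one point
of $A$ and has a set $I$ of free coordinates with
$\Pr[y\in A]\ge\prod_{v\in I}\theta_v$.
\end{lemma}
\begin{proof}
We use induction on the number of free coordinates. If there are none, take
$I=\emptyset$. Otherwise split the box into two halves along a free coordinate
$v$.

If both halves meet $A$, apply the inductive hypothesis to the half in which $A$
has the smaller conditional probability. That probability is at most
$\Pr[y\in A]$.

If only one half meets $A$, apply the inductive hypothesis to it and make $v$ free
in the resulting sub-box. The added points lie in the other half, so none of them
is in $A$. The half that meets $A$ has probability at least $\theta_v$, which
gives the bound.
\end{proof}

We use the following \emph{resampling coupling} several times. Let
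$P=\prod_vp_v$ and $P'=\prod_vp'_v$ satisfy $p'_v\ge\theta_vp_v$ pointwise. Write
$p'_v=\theta_vp_v+(1-\theta_v)\rho_v$ for a distribution $\rho_v$. Draw $x$ from
$P$ and, independently, $z$ from $\prod_v\rho_v$. Independently for each $v$, set
$y_v=x_v$ with probability $\theta_v$ and $y_v=z_v$ otherwise. Then $y$ has
distribution $P'$.

\begin{lemma}\label{lem:upper}
If $p_v$ and $p'_v$ are $\eps w_v$-close for all $v$, then
$P(A)\le\exp(\bar\eps\cdot\iso_w(A))\,P'(A)$, where $\bar\eps=\max(\eps,\ln2)$.
\end{lemma}
\begin{proof}
Use the coupling with $\theta_v=\exp(-\bar\eps w_v)$, and condition on $z$ and on
a point $x\in A$. Coordinates of weight $0$ have $y_v=x_v$. All others have
$\theta_v\le1/2$, and so $1-\theta_v\ge\theta_v$. Thus $y$ is a random point of a
box containing $x$ that satisfies the hypothesis of Lemma~\ref{lem:box}. Hence
$\Pr[y\in A\mid x,z]\ge\exp(-\bar\eps\cdot\iso_w(A))$. Now average over $x$ and
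$z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compo}]
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, suppose that
$A\cap[x,z]=\{x\}$, and let $I$ be the set of free coordinates. Put
$t=1-e^{-\eps}$. For $v\notin I$, let $\kappa_v$ always return $x_v$. For
$v\in I$, let $\kappa_v(B)$ return $x_v$ with probability
$t\exp(-\eps\cdot\dist(B,B_v))$ and $z_v$ otherwise. This function is
$\eps$-differentially private: one data point changes the probability of $x_v$ by
a factor of at most $e^\eps$, and the probability of $z_v$ always lies in
$[e^{-\eps},1]$. The results always lie in the box. The two probabilities in the
theorem are therefore $t^{|I|}$ and $t^{|I|}e^{-\eps w(I)}$.
\end{proof}

\subsection{From Functions to Systems}

Let $\vec i$ be an input sequence with queries $q_1,\dots,q_n$, and let
$V=\{1,\dots,n\}\times N$. A \emph{table} is a point $y\in Y^V$. The \emph{run
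under $y$} uses $y_{j,a}$ as the result if the $j$th query calls the name $a$. Let
$\out(\vec i,y)$ be its sequence of responses. We call $M$ \emph{sealed} if
$\out(\vec i,y)=\out(\vec i',y)$ for all neighbors $\vec i,\vec i'$ and all tables
$y$. In a sealed system, data reaches the examiner only through the functions.

For $\vec r\in R^n$, let $A(\vec i,\vec r)=\{y\mid\out(\vec i,y)=\vec r\}$. The
inputs and responses determine the store $u_j$ just before the $j$th query. They
therefore determine the data sets $B_{j,a}(\vec i,\vec r)=\view(u_j,q_j,a)$. For
neighbors $\vec i$ and $\vec i'$, define weights
\[ w_{j,a}=\dist\bigl(B_{j,a}(\vec i,\vec r),\,B_{j,a}(\vec i',\vec r)\bigr). \]

\begin{definition}[Isolation Number of a System]
If $M$ is sealed, $\iso(M)$ is the supremum of $\iso_w(A(\vec i,\vec r))$ over all
neighbors $\vec i,\vec i'$ and all $\vec r$. Otherwise $\iso(M)=\infty$.
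\end{definition}

\begin{theorem}\label{thm:systems}
For every system $M$ and every $\eps>0$,
\[ \eps\cdot\iso(M)\;\le\;\Lambda_\eps(M)\;\le\;\max(\eps,\ln2)\cdot\iso(M). \]
If $\eps\ge\ln2$ or $M$ is transparent, then $\Lambda_\eps(M)=\eps\cdot\iso(M)$.
\end{theorem}

The proof is in Appendix~\ref{app:systems}. It expresses the probability of
$\vec r$ as the measure of $A(\vec i,\vec r)$ under a product distribution on
tables and then applies Theorem~\ref{thm:compo}.

\subsection{Example: The Window System}

The window system is sealed, since each response is the result itself. On
neighbors, the stores differ only in the slot that received the extra point. They
differ there by at most two points, and that slot is emptied after $t$ queries.
So $\iso(M)\le2t$.

Now suppose that $|Y|\ge2$ and that $d\ne d'$ are data points. Fill the first slot
with copies of $d'$ and ask $t$ queries. Inserting $d$ at the front displaces one
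$d'$, so every query has weight $2$. Each $A(\vec i,\vec r)$ is a single point, so
the set of all coordinates is isolating. Hence $\iso(M)=2t$, and the bound
of~\cite{TKD11} is optimal for every $\eps$.

\section{Unwinding Proof Technique}
\label{sec:unwinding}

\subsection{Definition, Soundness, and Completeness}

As in~\cite{TKD11}, we use a family of relations indexed by the remaining budget.
Unlike theirs, our budget may be overdrawn, provided that some other choice of
results explains the same responses. To track these explanations, we relate a
state to a set of controls.

A \emph{configuration} is a tuple $\langle b,u,u',c,X\rangle$. The bit $b$ records
whether the extra data point has been inserted. The pair $\langle u,c\rangle$ is
the state on the shorter input, $u'$ is the store on the longer input, and
$X\subseteq C$ is the set of \emph{rivals}. The initial configuration is
$\langle0,u_0,u_0,c_0,\emptyset\rangle$. There are three kinds of moves.
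\begin{description}
\item[Data point.] For $d\in D$, move at cost $0$ to
\[ \langle b,\ \store(u,d),\ \store(u',d),\ \ctrl(u,c,d),\
   \{\ctrl(u,e,d)\mid e\in X\}\rangle. \]
\item[Insertion.] If $b=0$, for $d\in D$, move at cost $0$ to
$\langle1,u,\store(u',d),c,X\rangle$.
\item[Query.] Choose $q\in Q$, a row $x\in Y^N$, and $z\in Y$. Let
$a=\name(u,c,q)$ and $r=\resp(u,c,q,x_a)$. Put $Z_a=\{x_a,z\}$ and
$Z_{a'}=\{x_{a'}\}$ for $a'\ne a$. Let $T$ consist of the pairs $(e,y)$ with
$e\in X$ and $y\in Z_{\name(u,e,q)}$, together with $(c,z)$ if $z\ne x_a$. Move to
$\langle b,\store(u,q,r),\store(u',q,r),\ctrl(u,c,q,x_a),X'\rangle$, where
\[ X'=\{\ctrl(u,e,q,y)\mid(e,y)\in T,\ \resp(u,e,q,y)=r\}. \]
The cost is $\dist(\view(u,q,a),\view(u',q,a))$ if $z\ne x_a$, and $0$ otherwise.
\end{description}

\begin{definition}[$k$-Unwinding Family]
A \emph{$k$-unwinding family} consists of sets $\cR^{-1},\cR^0,\dots,\cR^k$ of
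configurations such that
\begin{enumerate}
\item the initial configuration is in $\cR^k$;
\item every move of cost $w$ from a configuration in $\cR^j$ ends in
$\cR^{\max(j-w,-1)}$; and
\item every configuration in $\cR^{-1}$ has $X\ne\emptyset$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:paths}
If $M$ is sealed, $\iso(M)$ is the supremum of the costs of the paths from the
initial configuration to a configuration with $X=\emptyset$.
\end{lemma}

\begin{theorem}[Soundness and Completeness]\label{thm:unwinding}
A system $M$ has $\iso(M)\le k$ iff it is sealed and has a $k$-unwinding family.
If $\eps\ge\ln2$ or $M$ is transparent, these conditions are equivalent to
$\Lambda_\eps(M)\le k\eps$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:algo}.

\subsection{Example: Applying the Proof Technique}

The parity system is sealed. Let $\cR^1$ contain the configurations in which the
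sets $u$ and $u'$ differ in at most $b$ elements. This condition is preserved by
all moves, and under it each move costs at most $1$. Let $\cR^0\subseteq\cR^1$
contain those with $c=\mathtt{done}$ or $X\cap\{0,1\}\ne\emptyset$. Let
$\cR^{-1}\subseteq\cR^1$ contain those with $c\in X$.

Every move preserves membership in each of these sets. A move of cost $1$ has
$z\ne x_a$. If it ends with $c=\mathtt{done}$, the result was ignored, so the pair
$(c,z)$ puts $\mathtt{done}$ in $X$. Otherwise it is an $\mathtt{add}$, which
creates a rival parity. If a rival parity already exists, it branches into both
parities, one of which equals the new control. So this is a $1$-unwinding family.
A single $\mathtt{add}$ followed by $\mathtt{end}$ shows that $\iso(M)\ge1$.
Hence $\Lambda_\eps(M)=\eps$ for all $\eps\ge\ln2$.

\section{Mechanizing Verification}
\label{sec:algo}

\subsection{Algorithm}

The algorithm first tests whether $M$ is sealed by searching pairs of states. It
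then searches the graph of configurations for the costliest path that ends without
rivals. No relation has to be supplied by the user.

\begin{theorem}[Decidability]\label{thm:decide}
The number $\iso(M)$ is computable in polynomial space, and in polynomial time
when $|C|=1$. Moreover:
\begin{enumerate}
\item For every $\eps\ge\ln2$, the verification problem for $\eps$ is
PSPACE-complete.
\item For every $\eps>0$, deciding whether $\Lambda_\eps(M)<\infty$ is
PSPACE-complete.
\item For every $\eps>0$, the verification problem for $\eps$ restricted to
transparent systems is in PSPACE.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:algo}.

\subsection{Undecidability Below $\ln2$}

The constant $\ln2$ entered Lemma~\ref{lem:upper} only through the condition
$\theta_v\le1/2$. It cannot be lowered. In particular, a finite loss need not tend
to $0$ with $\eps$.

\begin{proposition}\label{prp:tight}
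For every $m\ge1$ there is a system $M$ with $\iso(M)\le m+6$ such that
$\Lambda_\eps(M)\ge m\ln2-\ln3$ for every $\eps>0$.
\end{proposition}

No other computable quantity gives the exact loss in this range either.

\begin{theorem}[Undecidability]\label{thm:undecidable}
For every $\eps$ with $0<\eps<\ln2$, the verification problem for $\eps$ is
undecidable.
\end{theorem}

Appendix~\ref{app:undecidable} proves both. The reduction simulates a
probabilistic automaton. The difficulty is that the system has no coins, and the
examiner may make any result deterministic. We construct an event that holds
whenever the results have an even sum, so a data point changes its probability by
a factor of at most $2$. Since $e^\eps<2$, the examiner can approach the factor
$2$ only by making the stages of the run statistically distinguish the two
neighbors. A stage that distinguishes them has a nearly fair parity, and these
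parities serve as the automaton's coins. The factor $2$ can then be approached
only if the automaton accepts some word with substantial probability.

\subsection{The Role of the Restrictions}

\begin{theorem}\label{thm:restrictions}
For every $\eps>0$, the verification problem for $\eps$ becomes undecidable if the
model is extended in any one of the following ways:
\begin{enumerate}
\item the system may toss private fair coins;
\item the system may run the function of a query twice, independently, and see
both results;
\item $\view$ may take the control as an additional argument.
\end{enumerate}
\end{theorem}

Each extension lets a system turn $\eps$-differentially private results into bits
that are $\ln(3/2)$-close, to which the preceding reduction applies. The details
are in Appendix~\ref{app:restrictions}.

\section{Related Work}
\label{sec:related}

\paragraph{Formal Verification of Differential Privacy.}
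The closest work is~\cite{TKD11}. From it we take differential noninterference,
the quantification over sanitization functions, and the idea of indexing relations
by a budget. Xu, Chatzikokolakis, and Lin~\cite{XCL14} strengthen that technique
by amortizing the budget, for automata with given probabilities.

Decision procedures are known for several classes of programs with given noise
distributions. Barthe et al.~\cite{BCJSV20} treat programs with finite inputs and
outputs. Bun, Gaboardi, and Glinskih~\cite{BGG22} prove PSPACE-completeness for
Boolean programs. Chadha, Sistla, and Viswanathan~\cite{CSV21} allow unbounded
inputs, for automata that compare values perturbed by Laplace noise. These
procedures verify particular mechanisms, including ones whose privacy has no
black-box explanation. Ours verifies a system against all mechanisms at once.

\paragraph{Composition Theorems.}
Optimal composition is known when all results are released~\cite{KOV15,MV16}.
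Better bounds are known for particular uses of black-box mechanisms, such as
private selection~\cite{LT19} and target charging~\cite{CL23}. These use private
coins or approximate privacy. Closest to Theorem~\ref{thm:compo}, Jiang, Zhang,
and Joshi~\cite{JZJ24} optimize a randomized rule for releasing the majority of
hidden private bits. We know of no earlier exact bound for an arbitrary
deterministic rule. Writing one distribution as a mixture that contains another,
as our coupling does, is a standard step in privacy amplification (see, e.g.,
\cite{BBGN19}).

\paragraph{Probabilistic Automata.}
Fatmi et al.~\cite{FKMP26} decide whether two states of a labeled Markov chain
remain equivalent under every change of its transition probabilities. They ask for
equality of distributions, which is analogous to our test for being sealed. Our
undecidability proof starts from the gap theorem of Condon and
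Lipton~\cite{CL89,Rot24}. The related results of~\cite{CKMP22} concern chains with
given probabilities. The test with which a stage distinguishes two biases is the
tribes function, whose use with constant memory is familiar from the coin
problem~\cite{BV10}.

\section{Future Work}
\label{sec:future}

We do not know whether one can decide that $\Lambda_\eps(M)=O(\eps)$ as
$\eps\to0$ for systems that are not transparent. By Proposition~\ref{prp:tight},
this property is stronger than finiteness of the loss. We also leave open
black-box verification of approximate differential privacy. The lower bound in
Theorem~\ref{thm:compo} uses events of small probability, so that problem is
likely to need a different invariant.

\appendix

\section{Proof of Theorem~\ref{thm:systems}}
\label{app:systems}

Suppose that $M$ is not sealed, as witnessed by two neighbors and a table $y$. Let
$\kappa_{j,a}$ always return $y_{j,a}$. Constant functions are private, and the
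two neighbors produce different responses with probability $1$. So
$\Lambda_\eps(M)=\infty$.

Now let $M$ be sealed. Fix neighbors $\vec i,\vec i'$ and responses $\vec r$, and
let $A=A(\vec i,\vec r)=A(\vec i',\vec r)$. Let $P$ be the product of the
distributions $\kappa_{j,a}(B_{j,a}(\vec i,\vec r))$ over all $(j,a)$, and define
$P'$ in the same way from $\vec i'$. Then $M(K)$ answers $\vec i$ with $\vec r$
with probability $P(A)$. Indeed, both quantities equal
\[ \sum\ \prod_{j=1}^n\kappa_{j,a_j}\bigl(B_{j,a_j}(\vec i,\vec r)\bigr)(y_j), \]
where the sum is over the sequences of results $y_1,\dots,y_n$ that produce
$\vec r$, and $a_j$ is the name called after the results $y_1,\dots,y_{j-1}$.
Likewise, the probability on $\vec i'$ is $P'(A)$. Applying
Theorem~\ref{thm:compo} and taking the supremum over $\vec i$, $\vec i'$, and
$\vec r$ gives both inequalities.

\paragraph{Transparent Systems.}
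We claim that for each $x\in A$ there is an isolating set $I$ for $A$ such that
every table agreeing with $x$ on $I$ is in $A$. Given the claim, use the
resampling coupling with $\theta_v=e^{-\eps w_v}$. Conditioned on $x\in A$, the
table $y$ agrees with $x$ on $I$ with probability at least $e^{-\eps w(I)}$. Hence
$P'(A)\ge e^{-\eps\cdot\iso(M)}P(A)$, as needed.

To prove the claim, consider runs on $\vec i$. Let the \emph{node} $(j,c)$ stand
for the state $\langle u_j,c\rangle$ just before the $j$th query. It reads the
coordinate $(j,\name(u_j,c,q_j))$. By transparency, different nodes read different
coordinates. Call the nodes visited by the run under $x$ \emph{main}. We define
two notions by downward induction on $j$.
\begin{itemize}
\item A result is \emph{bad} at $(j,c)$ if it gives a response other than $r_j$,
or if $j<n$ and it leads to a doomed node.
\item A node is \emph{doomed} if it is not main and has a bad result.
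\end{itemize}
The result that $x$ gives at a main node is not bad. Let $I$ be the set of
coordinates of the main nodes that have a bad result.

Suppose that $y$ agrees with $x$ on $I$. At a node that is not doomed, either no
result is bad, or the node is main with its coordinate in $I$. In both cases $y$
gives a result that is not bad. The run under $y$ starts at a main node, so it
never reaches a doomed node and never gives a wrong response. Thus $y\in A$.

To see that $I$ is isolating, obtain $x'$ from $x$ by placing a bad result at the
coordinate of each doomed node. The main nodes are unaffected, so $x'\in A$.
Obtain $z$ from $x'$ by placing a bad result at each coordinate in $I$. The free
coordinates of $[x',z]$ are exactly $I$. Under any table of this box other than
$x'$, the run follows main nodes until it takes a bad result. From then on it
meets only doomed nodes and bad results until it gives a wrong response. So
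$A\cap[x',z]=\{x'\}$. \qed

\section{Proofs for Unwinding and the Algorithm}
\label{app:algo}

\subsection{Proof of Lemma~\ref{lem:paths}}

A path without an insertion has $u=u'$ throughout and costs $0$. A path with an
insertion describes neighbors $\vec i$ and $\vec i'$, with $\vec i$ the shorter. It
also describes a table $x$ and a box $[x,z]$ whose free coordinates are all read
by the run on $\vec i$ under $x$. Every such choice is described by a path. Let
$\vec r=\out(\vec i,x)$. The cost of the path is the weight of the free
coordinates.

After $j$ queries, $X$ is the set of controls reached under those tables of the
box that differ from $x$ in the first $j$ rows and produce $r_1,\dots,r_j$. This
follows by induction along the path. Data and insertion moves preserve it. At the
$j$th query, such a table may already differ from $x$ in the first $j-1$ rows. In
that case its control is in $X$, and its $j$th row is any row allowed by the box.
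Otherwise its control is $c$, and it takes the alternative result at the
coordinate now being read. These two cases give exactly the set $T$.

The path therefore ends with $X=\emptyset$ iff
$A(\vec i,\vec r)\cap[x,z]=\{x\}$. Conversely, if this equation holds, the run
under $x$ reads every free coordinate, since changing an unread coordinate would
give a second point of $A(\vec i,\vec r)$. Finally, for sealed $M$, exchanging the
neighbors changes neither $A(\vec i,\vec r)$ nor $w$, so we lose nothing by taking
$\vec i$ to be the shorter. \qed

\subsection{Proof of Theorem~\ref{thm:unwinding}}

Let $M$ be sealed. Given a $k$-unwinding family, every path of cost $w$ from the
initial configuration ends in $\cR^{\max(k-w,-1)}$. If $w>k$, it ends with
$X\ne\emptyset$. So $\iso(M)\le k$ by Lemma~\ref{lem:paths}.

Conversely, suppose that $\iso(M)\le k$. Let $\cR^j$ be the set of endpoints of
the paths from the initial configuration whose cost $w$ satisfies
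$\max(k-w,-1)=j$. The first two conditions hold by construction, and the third
holds by Lemma~\ref{lem:paths}. The statement about $\Lambda_\eps$ follows from
Theorem~\ref{thm:systems}. \qed

\subsection{Basic Systems and Residue Classes}

Our reductions use \emph{basic} systems. A basic system has one data point $d$,
one name, and $Y=\{0,1\}$. Its store records whether a data point has arrived, and
its view is $\{d\}$ if so and empty if not. Its control and responses depend only
on the queries and results. A basic system is sealed, and all its weights are at
most $1$. They all equal $1$ when $d$ is inserted at the front of an input without
data points. A coordinate whose result is ignored belongs to no isolating set, so
we omit such coordinates.

A \emph{residue class modulo $L$} is the set of all points of $\{0,1\}^V$ whose
sum has a given residue.

\begin{lemma}\label{lem:residue}
For $L\ge2$, every box with $L$ free coordinates contains at least two points of
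each residue class modulo $L$. Hence $\iso(A)\le L-1$ if $A$ contains such a
class.
\end{lemma}
\begin{proof}
Let $s$ be the least sum in the box. The sum $s+j$ occurs $\binom Lj\ge2$ times
for $0<j<L$. The sums $s$ and $s+L$ occur once each and are congruent.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:decide}}

\paragraph{Upper Bounds.}
To test whether $M$ is sealed, search the triples consisting of an insertion bit
and two states. A data move updates both states, and the one permitted insertion
updates the second. A query move chooses a query and a result for each state. The
results must be equal if the two states call the same name. The system is sealed
iff no reachable query move gives two different responses. This test takes
polynomial time.

Let $M$ be sealed. It has $Z=2|U|^2|C|2^{|C|}$ configurations, and configurations
and moves have descriptions of polynomial size. By Lemma~\ref{lem:paths}, we can
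test whether $\iso(M)>k$ by guessing a path one move at a time, keeping its cost
capped at $k+1$. By Savitch's theorem, this takes polynomial space.

Let $W$ be the largest cost of a move. A path of cost more than $WZ$ has more than
$Z$ moves of positive cost, and two of them start at the same configuration. The
cycle between them can be repeated. So $\iso(M)=\infty$ iff $\iso(M)>WZ$, and
otherwise binary search finds its value.

When $|C|=1$, there are $4|U|^2$ configurations, and a query move depends on the
row $x$ only through $x_a$. We build the graph and discard the configurations that
lie on no path from the initial one to one with $X=\emptyset$. We then find a
positive cycle or a longest path in polynomial time. All the membership claims now
follow from Theorem~\ref{thm:systems}.

\paragraph{Hardness.}
It is PSPACE-complete to decide whether deterministic finite automata
$\cA_0,\dots,\cA_{m-1}$ accept a common word~\cite{Koz77}. We may assume $m\ge2$.
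Build a basic system whose queries are $\mathtt{bit}$, $\mathtt{end}$, and the
letters of their alphabet. Let $S$ be the sum of the results of the $\mathtt{bit}$
queries that precede all other queries. Let $\sigma$ be the word of letters before
the first $\mathtt{end}$. At that $\mathtt{end}$, the system responds $1$ if $S=0$
or $\cA_{S\bmod m}$ rejects $\sigma$, and responds $0$ otherwise. All other
responses are blank. The control records whether $S=0$, the residue of $S$, and
the state of one automaton, so the system has polynomial size.

Suppose that all the automata accept $\sigma$. On the queries
$\mathtt{bit}^n\,\sigma\,\mathtt{end}$, the response is $1$ only at the zero point
of $\{0,1\}^n$. So $\iso(M)=\infty$.

Suppose instead that every word is rejected by some automaton. Then the event that
the response is $1$ always contains a residue class modulo $m$. The event that it
is $0$ is either empty or contains a residue class except possibly for the zero
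point. By Lemma~\ref{lem:residue}, a box with $m+1$ free coordinates contains at
least four points of each class. So $\iso(M)\le m$. By Theorem~\ref{thm:systems},
this proves hardness for both of the first two items. \qed

\section{Proofs of Undecidability}
\label{app:undecidable}

A \emph{coin automaton} is a finite automaton with a fixed initial state in which
each step is determined by an input letter and one fair coin. We use the following
result of Condon and Lipton~\cite{CL89}. This form of it is Theorem~1
of~\cite{Rot24} together with the remark that follows that theorem.

\begin{theorem}[Condon and Lipton]\label{thm:cl}
For each fixed $0<\eta<1/2$, no algorithm distinguishes the coin automata that
accept some word with probability more than $1-\eta$ from those that accept every
word with probability less than $\eta$.
\end{theorem}

\subsection{The Construction}

Given a coin automaton $\cA$ and $m\ge1$, we define a basic system $M_{\cA,m}$.
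Its queries are $\mathtt{bit}$, $\mathtt{gap}$, $\mathtt{end}$, and the letters of
$\cA$. We call the results of the $\mathtt{bit}$ queries \emph{bits}. All other
results are ignored. Any sequence of queries is parsed as follows.
\begin{itemize}
\item Each $\mathtt{end}$ closes a \emph{round}. Within a round, each letter
closes a \emph{stage}. Bits after the last letter of a round belong to no stage.
\item The $\mathtt{gap}$ queries cut the bits of a stage into blocks. The
\emph{flag} of the stage is $1$ if some nonempty block consists only of ones, and
$0$ otherwise.
\item The stages of a round form consecutive groups of $40$. The automaton $\cA$
restarts in each round and takes one step for each complete group. Its letter is
the one that closes the group, and its coin is the parity of the bits in the
group.
\end{itemize}
Let $S$ be the sum of all the bits of a round. The round \emph{passes}, an event
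that we call $G$, if one of the following holds:
\begin{enumerate}
\item $S$ is even;
\item $S\equiv1\pmod4$ and some flag is $1$;
\item $S\equiv3\pmod4$, all flags are $1$, and $\cA$ ends in an accepting state.
\end{enumerate}
Write $G_i$ and $S_i$ for round $i$, and let
\[ E=G_1\cap\dots\cap G_m\cap\{S_1+\dots+S_m\not\equiv0\pmod3\}. \]
At the $m$th $\mathtt{end}$, the system responds $1$ if $E$ holds and $0$
otherwise. All other responses are blank. A finite control suffices, and it can be
computed from $\cA$ and $m$.

\subsection{Analysis of One Round}

\begin{lemma}\label{lem:round}
For every $0<\eps_0<\ln2$ there is $\gamma\in(1,2)$ with the following property.
Suppose that $\cA$ accepts every word with probability at most $1/16$. Then
$P(G)\le\gamma P'(G)$ for every round and all product distributions
$P=\prod_vp_v$ and $P'=\prod_vp'_v$ on its bits with $\eps_0$-close marginals.
\end{lemma}
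\begin{proof}
Let $h_v=\min(p_v(0),p_v(1))$ and $H=\sum_vh_v$. Since $e^{\eps_0}<2$,
\begin{equation}\label{eq:close}
|p_v(1)-p'_v(1)|\le h_v\qquad\text{and}\qquad\min(p'_v(0),p'_v(1))\ge h_v/2.
\end{equation}

\emph{Case: $H\ge20$.}
Let $\zeta\ne1$ be a fourth root of unity. A bit $x$ whose less likely value has
probability $h$ satisfies $|\mathbb E\,\zeta^x|^2\le1-2h(1-h)\le e^{-h}$.
By~\eqref{eq:close}, $|\mathbb E\,\zeta^S|\le e^{-H/4}\le e^{-5}$ under both $P$
and $P'$. By Fourier inversion, each residue of $S$ modulo $4$ has probability
within $0.01$ of $1/4$ under both.

Let $F_1$ be the event that all flags are $1$ and $\cA$ accepts. Let $F_0$ be the
event that all flags are $0$. We claim that $P(F_1)\le1/8$ or $P'(F_0)\le1/8$.
Suppose not. Let $T_j$ be the flag of stage $j$, and put
$\delta_j=P(T_j=0)+P'(T_j=1)$. The flags are independent and $1-s\le e^{-s}$, so
$\sum_j\delta_j<2\ln8<5$.

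Let $\beta_j$ be the bias of the parity of stage $j$ under $P$, that is, the
absolute difference between the probabilities of its two values. Let $P_j$ and
$P'_j$ be the distributions of the bits of that stage. Taking products over those
bits and using~\eqref{eq:close},
\[ \beta_j=\prod_v(1-2h_v)\le\prod_v\bigl(1-|p_v(1)-p'_v(1)|\bigr)
   \le\sum_x\min\bigl(P_j(x),P'_j(x)\bigr)\le\delta_j. \]
The middle inequality follows by expanding
$\prod_v\sum_b\min(p_v(b),p'_v(b))$. The last follows by splitting the sum
according to the value of $T_j$.

The bias of a group's coin is the product of $\beta_j$ over its $40$ stages. This
is at most their minimum, and so at most their average. The biases of all the
coins therefore sum to less than $5/40$. The coins are independent, so their joint
distribution is within total variation distance $1/16$ of fair coins. Hence $\cA$
accepts with probability at most $1/8$ under $P$. This contradicts $P(F_1)>1/8$
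and proves the claim.

If $P(F_1)\le1/8$, then $P(G)\le P(S\not\equiv3)+1/8\le0.885$, while
$P'(G)\ge P'(S\text{ even})\ge0.48$. If $P'(F_0)\le1/8$, then
$P'(G)\ge P'(S\not\equiv3)-1/8\ge0.615$. Either way, $P(G)\le1.9\,P'(G)$.

\emph{Case: $H<20$.}
Put $\theta=e^{-\eps_0}$ and $\tau=2\theta-1$, so that $0<\tau<\theta<1$. Use the
resampling coupling with every $\theta_v=\theta$. Let $\Delta$ be the number of
coordinates on which $x$ and $z$ differ. Given $x$ and $z$, the sum of $y$ has the
same parity as that of $x$ with probability $(1+\tau^\Delta)/2$.

Let $x\in G$. If its sum is even, then $y\in G$ with probability at least
$(1+\tau^\Delta)/2$. If its sum is odd, then $y\in G$ when $y=x$ and when the sum
of $y$ is even. These disjoint events have total probability
$\theta^\Delta+(1-\tau^\Delta)/2\ge(1+\tau^\Delta)/2$. Hence
\begin{equation}\label{eq:gain}
2P'(G)\ge P(G)+\mathbb E\bigl[\mathbf 1_G(x)\,\tau^\Delta\bigr].
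\end{equation}

Fix a most likely point of $P$, and let $\omega(x)$ be the Hamming distance of $x$
from it. Then $\Delta\le\omega(x)+\omega(z)$. Since $\rho_v\le p'_v/(1-\theta)$,
we have $\mathbb E\,\omega(z)\le2H/(1-\theta)\le40/(1-\theta)$. By the
independence of $x$ and $z$ and Jensen's inequality,
\[ \mathbb E\bigl[\mathbf 1_G(x)\,\tau^\Delta\bigr]
   \ge\tau^{1+40/(1-\theta)}\,P(G\cap\{\omega\le1\}). \]
Because $G$ contains every point of even sum, it contains $\{\omega=0\}$ or
$\{\omega=1\}$. Using $1-h\ge4^{-h}$ for $0\le h\le1/2$, we get
$P(\omega=0)\ge4^{-20}$ and $P(\omega=1)\ge4^{-20}H$. Also
$P(\omega\ge2)\le\min(1,H)$. So
$P(\omega\ge2)\le4^{20}P(G\cap\{\omega\le1\})$, and therefore
$P(G)\le(1+4^{20})P(G\cap\{\omega\le1\})$.

Substituting into~\eqref{eq:gain} gives $2P'(G)\ge(1+\xi)P(G)$, where
$\xi=\tau^{1+40/(1-\theta)}/(1+4^{20})>0$. The lemma holds with
$\gamma=\max(1.9,\,2/(1+\xi))$.
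\end{proof}

\subsection{Analysis of the Whole System}

\begin{lemma}\label{lem:small}
Fix a sequence of queries with $m$ rounds. Let $P$ and $P'$ be product
distributions on its bits with $(\ln2)$-close marginals. Suppose that $\gamma\ge1$
and $P(G_i)\le\gamma P'(G_i)$ for all $i$. Then $P(F)\le64\gamma^mP'(F)$ both for
$F=E$ and for its complement. The hypothesis always holds with $\gamma=2$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:upper} and~\ref{lem:residue}, the two probabilities of an event
that contains a residue class modulo $L$ are within a factor $2^{L-1}$ of each
other. The complement of $E$ contains a class modulo $3$, which gives the factor
$4$. On the bits of round $i$, the event $G_i$ contains a class modulo $2$, which
gives the last statement.

For $E$, we may assume that $P(E)>0$, so that each $G_i$ has positive probability
under both distributions. For each $s$, the event
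$G_i\cap\{S_i\equiv s\pmod3\}$ contains a class modulo $6$, which gives the factor
$2^5$. So the two distributions of $S_i\bmod3$ conditioned on $G_i$ are
$(6\ln2)$-close. Conditioned on $\bigcap_iG_i$, these $m$ residues are
independent.

The set $\{s\in\mathbb Z_3^m\mid\sum_is_i\ne0\}$ has no isolating set of size $2$.
To see this, take a point with sum $\sigma\ne0$. If each of two changes alone
makes the sum $0$, then both together make it $-\sigma\ne0$. By
Lemma~\ref{lem:upper},
$P(E\mid\bigcap_iG_i)\le64\,P'(E\mid\bigcap_iG_i)$. Multiplying by
$\prod_iP(G_i)\le\gamma^m\prod_iP'(G_i)$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:large}
Suppose that $\cA$ accepts some word with probability at least $1-\eta$, where
$0\le\eta\le1/16$. Let the bits be independent and fair under $P$. Under $P'$, let
them be independent and equal to $1$ with probability $\theta/2$, where
$0<\theta<1$. Then the supremum of $P(E)/P'(E)$ over sequences of queries is at
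least $(2-2\eta)^m/3$.
\end{lemma}
\begin{proof}
Let the word have length $\ell$. Use $m$ identical rounds of $40\ell+1$ stages,
with letters chosen so that $\cA$ reads this word. Give each stage $n2^n$ blocks
of $n$ bits, and let $n\to\infty$. A flag is $0$ under $P$ with probability at
most $e^{-n}$. It is $1$ under $P'$ with probability at most $n\theta^n$.

Under $P$ the coins are exactly fair. A round passes if all flags are $1$ and
$\cA$ accepts, so $P(G)\ge1-\eta-o(1)$. If all flags are $0$, it passes only when
$S$ is even, so $P'(G)\le1/2+o(1)$.

Under $P$, each residue of $S_m$ modulo $3$ has probability at most $1/2$, as one
sees by fixing all but one bit. Conditioning on the first $m-1$ rounds gives
$P(E)\ge P(G)^{m-1}(P(G)-1/2)$. This is at least $P(G)^m/3$ once $P(G)\ge3/4$.
Since $P'(E)\le P'(G)^m$, the bound follows.
\end{proof}

For every $\eps>0$, the distributions of Lemma~\ref{lem:large} with
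$\theta=e^{-\eps}$ arise from an $\eps$-instantiation. Let $\kappa^*$ return $1$
with probability $1/2$ on the empty data set and with probability $e^{-\eps}/2$ on
every other data set. It is $\eps$-differentially private because
$2-e^{-\eps}\le e^\eps$. Use $\kappa^*$ for every query, and compare an input
without data points to the same input with $d$ in front.

\paragraph{Proof of Proposition~\ref{prp:tight}.}
Let $\cA$ accept every word, and let $M=M_{\cA,m}$. Lemma~\ref{lem:large} with
$\eta=0$ gives the lower bound on $\Lambda_\eps(M)$. Lemma~\ref{lem:small} with
$\gamma=2$ gives $\Lambda_{\ln2}(M)\le(m+6)\ln2$. So $\iso(M)\le m+6$ by
Theorem~\ref{thm:systems}. \qed

\paragraph{Proof of Theorem~\ref{thm:undecidable}.}
Take $\gamma$ from Lemma~\ref{lem:round} with $\eps_0=\eps$. Choose
$0<\eta\le1/16$ with $2-2\eta>\gamma$. For large enough $m$, there is an integer
$k$ with
\begin{equation}\label{eq:gap}
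64\gamma^m\le e^{k\eps}<(2-2\eta)^m/3.
\end{equation}
The constants $\eta$, $m$, and $k$ depend only on $\eps$.

Suppose that $\cA$ accepts every word with probability less than $\eta$. For any
$\eps$-instantiation and any two neighbors, the bits have product distributions
with $\eps$-close marginals. If there are fewer than $m$ rounds, all responses are
blank. Otherwise Lemmas~\ref{lem:round} and~\ref{lem:small} apply to the first $m$
rounds. So $\Lambda_\eps(M_{\cA,m})\le k\eps$.

If $\cA$ accepts some word with probability more than $1-\eta$, then
$\Lambda_\eps(M_{\cA,m})>k\eps$ by Lemma~\ref{lem:large}. A decision procedure
would therefore contradict Theorem~\ref{thm:cl}. \qed

\subsection{Proof of Theorem~\ref{thm:restrictions}}
\label{app:restrictions}

Let $\eps_0=\ln(3/2)$. In each extension, the system uses a fixed number of
successive $\mathtt{bit}$ queries to make one \emph{derived bit}, which it passes
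to the control of $M_{\cA,m}$. We arrange that the derived bits are independent
and have two properties:
\begin{enumerate}
\item[(a)] on any two neighbors and under any $\eps$-instantiation, their
distributions are $\eps_0$-close;
\item[(b)] under some $\eps$-instantiation, they are fair on inputs without data
points, and equal $1$ with a fixed probability in $(0,1/2)$ when $d$ is put in
front.
\end{enumerate}
The proof of Theorem~\ref{thm:undecidable} then applies, with $\gamma$ chosen for
$\eps_0$ and with $k$ satisfying~\eqref{eq:gap} for the given $\eps$.

\paragraph{Private Coins.}
Obtain one result and toss four coins. If the first three are heads, the derived
bit is the result. Otherwise it is the fourth coin. Each value has probability in
$[7/16,9/16]$, which gives~(a). The function $\kappa^*$ gives~(b).

\paragraph{Two Runs.}
We replace each of those four coins by von Neumann's trick. An extra query calls a
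second name, whose view is always empty, and runs its function twice. The outcomes
$01$ and $10$ stand for heads and tails. On $00$ or $11$ before the final
response, the system responds $\mathtt{void}$ and is blank from then on. Each
response sequence containing $\mathtt{void}$ has the same probability on both
neighbors. Conditioned on the absence of $\mathtt{void}$, the coins are fair and
independent of the other results. The probabilities of the remaining response
sequences are thus those of the previous construction times a common factor. For
(b), let the functions of the second name return fair bits, so that this factor is
positive.

\paragraph{Hidden Choice of Data Set.}
Obtain one result and relay it through $\ell$ further queries. Each relay runs its
function on $\{d\}$ if the previous result was $1$ and on the empty set otherwise.
The last result is the derived bit. The following calculation is an instance of
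privacy amplification by mixing~\cite{BBGG19}.

Suppose that the two distributions $p$ and $p'$ of the previous result satisfy
$p\le(1+\alpha)p'$ pointwise. Fix a value of the next result. Let $s\le t$ be its
probabilities on the two data sets, and let $b$ be a previous result that gives
$t$. Then $t\le e^\eps s$. The overall probabilities of that value are
$\pi=s+(t-s)p(b)$ and $\pi'=s+(t-s)p'(b)$. Since $\pi'\ge t\,p'(b)$,
\[ \pi-\pi'\le\alpha(t-s)p'(b)\le\alpha(1-e^{-\eps})\,t\,p'(b)
   \le\alpha(1-e^{-\eps})\,\pi'. \]
Each relay thus multiplies $\alpha$ by $1-e^{-\eps}$, and the same holds with the
two distributions exchanged. Choosing $\ell$ with
$(e^\eps-1)(1-e^{-\eps})^\ell\le1/2$ gives~(a).

For~(b), start with $\kappa^*$. Let each relay report whether its data set is
nonempty, truthfully with probability $e^\eps/(1+e^\eps)$. This function is
$\eps$-differentially private. It keeps a fair bit fair and multiplies a deviation
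from $1/2$ by a fixed positive factor less than $1$. \qed

\end{document}
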